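# Near-Uniqueness of Linear Ensembles for Multiclass Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The class posterior probability estimates of $P$ classifiers on $Q$ categories can be combined by a constrained multivariate linear regression. A theorem of Guermeur and Paugam-Moisy asserts that all the least-squares solutions compute the same function. It requires a training sample of full rank, hence of size $N>P(Q-1)$. We remove this hypothesis. For every distribution, the squared diameter of the set of solutions is at most of order $\frac DN\ln\left(2+\frac{\min(N,PQ)}{D}\right)$, where $D=Q+\ln P$. This order is exact, logarithm included, when $Q\ge3$ and $N\ge Q\ln Q$. We also prove that all the solutions approach one function, independent of the sample, at the minimax rate, which we determine for all $N$, $P$ and $Q$.

**Keywords:** Classifier combination, least squares, uniqueness, minimax rates

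**Résumé**

Nous étudions la combinaison de classifieurs par régression linéaire multivariée sous contraintes, sans hypothèse de rang sur l'échantillon. Nous majorons le diamètre de l'ensemble des solutions des moindres carrés, de manière optimale pour $Q\ge3$ et $N\ge Q\ln Q$. Nous montrons aussi que toutes ces solutions convergent vers une même fonction à la vitesse minimax.

**Mots-clés:** Combinaison de classifieurs, moindres carrés, unicité, vitesses minimax

## 1 Introduction

Guermeur and Paugam-Moisy [7] reduced the training of the Multivariate Linear Regression (MLR) combiner to a convex program. Their Theorem 1 states that its least-squares solutions all define one function, so that it does not matter which of them an algorithm returns. The proof implicitly assumes that the training inputs span the whole space of predictors, and the statement fails otherwise. For general families of functions, the diameter of the set of empirical minimizers has been studied in [6, 10]. For convex combinations of real-valued predictors, the optimal excess risk is known [13] and is attained by least squares [11].

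We establish here the form that the uniqueness theorem takes when nothing is assumed about the data. The solutions are close to one another as soon as $N$ is large compared with $Q+\ln P$, although the model has about $PQ^2$ free parameters. Section 3 gives the bound and Section 4 shows that it is attained. Section 5 gives the optimal rate at which the solutions approach the best combiner. To our knowledge, neither rate had been determined for this model.

## 2 Specification of the combination problem

Let $Q\ge2$, let $e_1,\dots,e_Q$ be the canonical basis of $\mathbb R^Q$, and let $U$ be its convex hull. The classifiers are measurable functions $f_1,\dots,f_P$ from a space $X$ to $U$, and $F(x)=[f_l(x)]\in U^P$. The linear span of $U^P$ has dimension $d=P(Q-1)+1$.

The model of [7, Problem 2] computes $g_k(x)=\sum_{l,m}v_{k,l,m}f_{l,m}(x)$. Its constraints express that $v\ge0$, that $\lambda_l=\sum_kv_{k,l,m}$ does not depend on $m$, and that $\sum_l\lambda_l=1$. The set of combiners is therefore the convex set

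$$G=\Big\{\sum_{l=1}^P\lambda_lM_lf_l\ :\ \lambda_l\ge0,\ \sum_l\lambda_l=1,\ \text{the columns of each }M_l\in\mathbb R^{Q\times Q}\text{ belong to }U\Big\}.$$

The examples $(x_i,y_i)$, $1\le i\le N$, are independent copies of a pair $(x,y)$ with an arbitrary distribution $p$ on $X\times\{e_1,\dots,e_Q\}$. We denote the Euclidean norm by $|\cdot|$ and the sample mean by $\mathbb E_N$, and we set

$$J(g)=\mathbb E_N|y-g(x)|^2,\qquad R(g)=\mathbb E|y-g(x)|^2,\qquad\|h\|^2=\mathbb E|h(x)|^2.$$

**Problem 1** *Find the functions of $G$ at which $J$ is minimal.*

Let $\hat G$ be the set of solutions. Its squared diameter is

$$\Delta=\max_{g,g'\in\hat G}\|g-g'\|^2\le2.$$

The letters $c$ and $C$ stand for positive universal constants, whose values may change from line to line.

The following example shows that $\Delta$ need not vanish. Take $X=\{1,\dots,Q\}$, $f_l(m)=e_m$ for all $l$, and $y=e_1$. Give each point $m\ge2$ the probability $\tau=1/(2\max(N,Q))$. The constant function $e_1$ is a solution. So is the function equal to $e_1$ on the sampled points and to $e_2$ elsewhere. Hence

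$$\mathbb E\Delta\ge2(Q-1)\tau(1-\tau)^N\ge\tfrac14\min(1,Q/N).\tag{1}$$

## 3 Size of the set of optimal solutions

Our main result is expressed in terms of

$$D=Q+\ln P,\qquad\phi=\min\left\{1,\ \frac DN\ln\Big(2+\frac{\min(N,PQ)}D\Big)\right\}.$$

**Theorem 1**

*(a) For all $N$, $P$, $Q$, all classifiers, all distributions $p$ and all $t\ge0$, with probability at least $1-e^{-t}$,*

$$\Delta\le C\left(\phi+t/N\right).$$

*(b) For all $P\ge1$, $Q\ge3$ and $N\ge Q\ln Q$, there exist classifiers and a distribution on a finite space such that $\mathbb E\Delta\ge c\,\phi$.*

Since $\phi\ge1/N$, part (a) implies $\mathbb E\Delta\le C\phi$, and (b) is its converse. Part (a) rests on two lemmas. The first one records what the argument of [7] gives for an arbitrary sample. Let $X_n$ be the set of points $x$ such that $F(x)$ is not in the span of $F(x_1),\dots,F(x_n)$, and let $\tau_n$ be its probability.

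**Lemma 1** *All the solutions of Problem 1 coincide outside $X_N$, and in particular on the sample. For each $n\ge1$, $\tau_n\le2(d+t)/n$ with probability at least $1-e^{-t}$.*

For $g,g'\in\hat G$, we have

$$J\Big(\frac{g+g'}2\Big)=\frac{J(g)+J(g')}2-\frac14\mathbb E_N|g-g'|^2.$$

Thus $g=g'$ on the sample. The equality extends outside $X_N$ because $g-g'$ is a linear function of $F$.

Next, let $I_i$ be the indicator of the event $x_i\in X_{i-1}$. Given the preceding examples, $e^{-I_i}$ has mean at most $e^{-\tau_{i-1}/2}$. Therefore $\mathbb E\exp\sum_{i\le n}(\tau_{i-1}/2-I_i)\le1$. Since $\sum_iI_i\le d$ and $\tau_{i-1}\ge\tau_n$, we get $\mathbb Ee^{n\tau_n/2}\le e^d$. Markov's inequality gives the result. $\square$

When the sample has rank $d$, the set $X_N$ is empty and we recover Theorem 1 of [7]. In general, Lemma 1 only bounds $\Delta$ by a quantity of order $PQ/N$. The inequality for $\ell_1$ balls of [4, Theorem 1.1], applied to each output in turn, gives the order $QD\ln^2N/N$. To reach $\phi$, we shall treat all the outputs at once, and we shall use only the examples that fall in the small set provided by Lemma 1. This calls for the following scalar estimate.

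**Lemma 2** *Let $\Phi$ be a set of at most $e^D$ functions from $X$ to $[-1,1]$, all equal to zero outside a set $X'$ of probability $\tau$. With probability at least $1-4e^{-t}$ over a sample of size $n$, every $u$ in the convex hull of $\Phi$ that vanishes on the sample satisfies*

$$\|u\|^2\le\epsilon:=C_0\,\frac{D\ln(2+n\tau/D)+t}n,$$

*where $C_0$ is a universal constant.*

We claim no novelty for the method of proof. It combines the double sample of [15], the level sets of [2, 8], and multiplicative updates analysed through the relative entropy, as in [9]. The closest work is that of Burstein, Iosevich and Krause [5], who used entropic descent to remove a logarithm from the restricted isometry bound of [8].

Take $C_0$ large enough that $n\epsilon\ge8$. If $\|u\|^2>\epsilon$, Chebyshev's inequality shows that the sum of $u^2$ over a second, independent sample of size $n$ exceeds $n\epsilon/2$ with probability at least $1/2$. It is thus enough to bound by $2e^{-t}$ the probability that some $u$ vanishes on the first sample and has such a sum on the second.

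Generate both samples by drawing $n$ pairs of independent points, and let a fair coin decide which member of each pair goes to the first sample. Let $z_1,\dots,z_m$ list those of the $2n$ points that lie in $X'$. As $\mathbb Ee^m\le e^{4n\tau}$, we have $m\le4n\tau+t$ except with probability $e^{-t}$. Fix pairs with this property, so that only the coins remain random. A given set $A\subset\{1,\dots,m\}$ falls entirely in the second sample with probability at most $2^{-|A|}$.

For a probability vector $q$ on $\Phi$, write $u_q=\sum_\varphi q_\varphi\varphi$. We approximate a given $u=u_w$ in stages $j=1,2,\dots$, starting from the uniform vector $q$. During stage $j$, as long as there are an index $i$ and a sign $\sigma$ with $\sigma(u-u_q)(z_i)>2^{-j}$, we multiply each $q_\varphi$ by $\exp(\sigma2^{-j}\varphi(z_i))$ and normalize. By Hoeffding's lemma, such an update changes the relative entropy $\mathrm{KL}(w\|q)$ by

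$$-\sigma2^{-j}u(z_i)+\ln\sum_\varphi q_\varphi e^{\sigma2^{-j}\varphi(z_i)}\le-\sigma2^{-j}(u-u_q)(z_i)+\frac{4^{-j}}2\le-\frac{4^{-j}}2.$$

This entropy is non-negative and initially at most $D$. The numbers $k_j$ of updates in the successive stages therefore satisfy

$$\sum_{j\ge1}4^{-j}k_j\le2D.\tag{2}$$

Let $u_j$ be the function reached at the end of stage $j$, and let $A_j=\{i:|u_j(z_i)|>2^{-j}\}$. Since $|u-u_j|\le2^{-j}$ at every $z_i$,

$$\{i:|u(z_i)|>2^{1-j}\}\subset A_j\subset\{i:u(z_i)\ne0\}.\tag{3}$$

The updates commute. Hence $A_j$ is determined by the record $(a_1,\dots,a_j)$, where $a_h\in\mathbb N^{2m}$ counts the uses of each pair $(i,\sigma)$ during stage $h$. The entries of $a_h$ sum to $k_h$. Put $\theta=(2+m/D)^{-1}$ and give each possible record the weight

$$\varpi=2^{-j}\prod_{h\le j}(1-\theta)^{2m}\theta^{k_h}.$$

These weights sum to one over the records of all lengths. Moreover $-2m\ln(1-\theta)\le4m\theta\le4D$. By a union bound, except with probability $e^{-t}$, every record whose set $A_j$ lies in the second sample satisfies

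$$|A_j|\ln2\le t+\ln\frac1\varpi\le t+5Dj+\ln\Big(2+\frac mD\Big)\sum_{h\le j}k_h.$$

If $u$ vanishes on the first sample, the second inclusion of (3) makes this bound valid for all its sets $A_j$. The first inclusion and (2) then give

$$\sum_iu(z_i)^2\le16\sum_j4^{-j}|A_j|\le C\Big(D\ln\Big(2+\frac mD\Big)+t\Big).$$

Finally, for $a,b\ge0$,

$$D\ln\Big(2+\frac{4a+b}D\Big)\le2D\ln\Big(2+\frac aD\Big)+b.\tag{4}$$

Since $m\le4n\tau+t$, the sum is at most $n\epsilon/2$ when $C_0$ is large enough. $\square$

We can now prove Theorem 1(a). The case $N=1$ is trivial, so let $n_1=\lfloor N/2\rfloor\ge1$ and $n=N-n_1\le2n_1$. Condition on the first $n_1$ examples and put $X'=X_{n_1}$. Consider the symmetric family

$$\Phi=\{\mathbf 1_{X'}\,\sigma^Tf_l:\ \sigma\in\{-1,1\}^Q,\ 1\le l\le P\},$$

which has at most $P2^Q\le e^D$ elements.

For $g,g'\in\hat G$ and $\zeta\in\{-1,1\}^Q$, let $u_\zeta=\frac12\zeta^T(g-g')$. By Lemma 1, $u_\zeta$ vanishes outside $X'$ and on the last $n$ examples. If the columns of $M$ belong to $U$, then $M^T\zeta\in[-1,1]^Q$. Consequently $u_\zeta$ belongs to the convex hull of $\Phi$, and Lemma 2 applies simultaneously to all $g$, $g'$ and $\zeta$. Averaging over $\zeta$, we obtain

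$$\|g-g'\|^2=4\cdot2^{-Q}\sum_\zeta\|u_\zeta\|^2\le4C_0\,\frac{D\ln(2+n\tau_{n_1}/D)+t}n.$$

By Lemma 1, $n\tau_{n_1}\le\min(N,4PQ+4t)$ except with probability $e^{-t}$. Using (4) and $\Delta\le2$, we get the announced bound with probability at least $1-5e^{-t}$. Replacing $t$ by $t+\ln5$ only changes the constant. $\square$

The quadratic criterion served only to make the solutions agree on the sample. Theorem 1(a) therefore holds for every loss that is strictly convex in $g(x)$.

## 4 Optimality of the bound

To prove Theorem 1(b), it is not enough to find two distant combiners that agree on the sample. Both must minimize $J$ exactly, for targets that are vertices of $U$. We shall construct a problem whose optimality conditions leave the combiner free on unsampled affine subspaces of $\mathbb F_2^n$. The next lemma supplies these subspaces. It adapts the second moment argument of [1] to the range of parameters needed here.

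**Lemma 3** *Suppose that either (i) $r=n\ge1$ and $\nu=1$, or (ii) $1\le r\le n/4$ and $\nu=n$. Draw $m\le\nu r2^r/32$ independent uniform points of $\mathbb F_2^n$. With probability at least $1/2$, some affine subspace of codimension $r$ contains none of them.*

Let $W$ be the proportion of such subspaces that contain no point, and let $\mu$ be the uniform measure. Let $A$ and $A'$ be two independent uniform affine subspaces of codimension $r$. They are cosets of $T^\perp$ and $T'^\perp$, where $T$ and $T'$ are uniform linear subspaces of dimension $r$. We have

$$\frac{\mathbb EW^2}{(\mathbb EW)^2}=\mathbb E\Big(1+\frac{\mu(A\cap A')-4^{-r}}{(1-2^{-r})^2}\Big)^m\le\mathbb E\exp\big(4m(\mu(A\cap A')-4^{-r})_+\big).$$

Since $\Pr(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$, it suffices to bound this expression by $2$. In case (i), it is at most $1+2^{-r}e^{r/8}\le2$.

In case (ii), let $j=\dim(T\cap T')$, so that $\mu(A\cap A')\le2^{j-2r}$. The exponent is zero when $j=0$. When $j\ge1$, it is at most $rn2^{j-r}/8\le jn/8$. The space $T$ contains at most $2^{rj}$ linearly independent $j$-tuples, and each lies in $T'$ with probability at most $2^{(r-n)j}$. The value $j$ thus has probability at most $2^{-jn/2}$. As $n\ge4$, the expression is at most $1+\sum_{j\ge1}(e^{1/8}/\sqrt2)^{jn}\le2$. $\square$

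We now describe the construction. Let $(n,r,\nu)$ be as in Lemma 3, and let $B$ be a positive integer, equal to $1$ in case (ii). Suppose that

$$2B+1\le Q,\qquad2^n+1\le P,\qquad B\nu r2^r\le N/16,\qquad N\ge KB\ln(2B),\tag{5}$$

where $K\ge3$ is a large universal constant. We claim that some problem satisfies

$$\mathbb E\Delta\ge2^{-12}B\nu r/N.\tag{6}$$

The space $X$ consists of two points $a,a'$ and of $B$ blocks $\{b\}\times\mathbb F_2^n$. Each block has probability $\pi=\nu r2^r/(64N)$, spread uniformly, so that $B\pi\le2^{-10}$. The points $a$ and $a'$ share the remaining probability equally. The label at $a$ is $e_1$ or $e_2$ with equal probabilities. Everywhere else it is $e_3$.

Give the names $w_0$ and $w_{b,\pm}$ $(1\le b\le B)$ to $2B+1$ distinct vectors of the canonical basis, and put $\bar w_\pm=\frac1B\sum_bw_{b,\pm}$. For $\alpha\in\mathbb F_2^n$, let $\chi_\alpha(z)=(-1)^{\alpha\cdot z}$. We use one classifier $f_\alpha$ for each $\alpha$, and one further classifier $f_*$:

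| Point | $f_\alpha$ | $f_*$ |
|---|---|---|
| $a$ | $(w_0+2\bar w_++2\bar w_-)/5$ | $(w_0+3\bar w_++\bar w_-)/5$ |
| $a'$ | $(8w_0+\bar w_++\bar w_-)/10$ | $(8w_0+\bar w_++\bar w_-)/10$ |
| $(b,z)$ | $w_{b,\chi_\alpha(z)}$ | $(w_{b,+}+w_{b,-})/2$ |

Any remaining classifiers are copies of $f_*$.

Let $N_a$, $N_{a'}$ and $N_b$ count the examples at $a$, at $a'$ and in block $b$. Let $\kappa$ be the number of labels $e_1$ minus the number of labels $e_2$. Consider the event

$$\Omega=\Big\{N_a\ge0.4N,\quad N_{a'}\ge0.4N,\quad|\kappa|\le0.08N,\quad\max_bN_b\le\frac N{250B}\Big\}.$$

By Hoeffding's inequality, the first three conditions fail with probability at most $Ce^{-cN}$. Since $\mathbb Ee^{N_b}\le e^{2N\pi}$, the last one fails with probability at most $Be^{-N/(500B)}$. Hence $\Pr(\Omega)\ge7/8$ if $K$ is large enough.

Call a block *deficient* if one of its affine subspaces of codimension $r$ contains no example. By Markov's inequality, $N_b\le2N\pi$ with probability at least $1/2$. By Lemma 3, each block is therefore deficient with probability at least $1/4$. The probability that it is deficient and that $\Omega$ holds is at least $1/8$.

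Assume that $\Omega$ holds. In each deficient block, choose an unsampled subspace $z_b+T^\perp$. The same $r$-dimensional space $T$ serves for all blocks, because $T=\mathbb F_2^n$ in case (i) and $B=1$ in case (ii). If no block is deficient, $T$ is arbitrary. Put

$$\bar e=\frac{e_1+e_2}2,\qquad\eta=\frac{e_1-e_2}2,\qquad\omega=e_3-\bar e.$$

We define two combiners $g$ and $g'$. Both have the weights $\lambda_*=1/2$ and $\lambda_\alpha=2^{-r-1}$ for $\alpha\in T$. Their matrices are of the form

$$M_lw_0=e_3,\qquad M_lw_{b,\pm}=\bar e\pm\theta_{l,b}\,\eta,\qquad|\theta_{l,b}|\le1,\tag{7}$$

the unused columns being arbitrary in $U$. For both, $\theta_{*,b}=5\kappa/N_a$. For $g$, all the $\theta_{\alpha,b}$ are zero. For $g'$, we take $\theta_{\alpha,b}=\chi_\alpha(z_b)$ if $b$ is deficient, and zero otherwise. Then

$$g(a)=\bar e+\frac\omega5+\frac\kappa{N_a}\eta,\qquad g(a')=\bar e+\frac{4\omega}5,\qquad g(b,z)=\bar e.$$

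By orthogonality of characters, $g'-g$ equals $\eta/2$ on the chosen subspaces and vanishes elsewhere. So $g$ and $g'$ agree on the sample, and each deficient block contributes $\pi2^{-r}/8$ to $\|g-g'\|^2$.

It remains to verify that $g$ minimizes $J$. By convexity, it is enough to show that $g$ maximizes over $G$ the linear form

$$\ell(h)=\sum_i(y_i-g(x_i))^Th(x_i).$$

The residuals sum to $-N_a\omega/5$ at $a$ and to $N_{a'}\omega/5$ at $a'$. Every other residual equals $\omega$. Thus $\ell(Mf_l)=\omega^TM\rho_l$, where

$$\rho_l=-\frac{N_a}5f_l(a)+\frac{N_{a'}}5f_l(a')+\sum_{i:\,x_i\notin\{a,a'\}}f_l(x_i).$$

On $\Omega$, the coordinate of $\rho_l$ along $w_0$ is $(4N_{a'}-N_a)/25\ge0$. Its coordinate along $w_{b,\pm}$ is at most

$$\frac{N_{a'}-2N_a}{50B}+N_b\le0,$$

and its other coordinates are zero. On $U$, the form $u\mapsto\omega^Tu$ attains its maximum $1$ at $e_3$, and its minimum $-1/2$ on the whole segment $[e_1,e_2]$. Every matrix of the form (7) therefore maximizes $\ell(Mf_l)$. The maximal value depends only on the coordinate of $\rho_l$ along $w_0$ and on the sum of its coordinates, and neither depends on $l$. Hence $g$ maximizes $\ell$ over $G$, so that $g$ and $g'$ both belong to $\hat G$. Taking expectations gives $\mathbb E\Delta\ge B\pi2^{-r}/64$, which is (6).

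To deduce Theorem 1(b), we choose the parameters. Let $H_0\ge K$ be a sufficiently large universal constant.

Suppose first that $\ln P\le Q$, and put $H=\min(P,N/Q)$. Then $\phi\le\min\{1,2Q\ln(2+H)/N\}$. If $H\le H_0$, the bound (1) suffices. Otherwise, use case (i) with

$$r=n=\lfloor\tfrac14\log_2H\rfloor,\qquad B=\max(1,\lfloor Q/K\rfloor).$$

Conditions (5) hold, the last one because $N\ge\max(H_0,Q\ln Q)$. Since $Br\ge cQ\ln(2+H)$, the result follows from (6).

Suppose now that $\ln P>Q$. If $\min(P,N)\le H_0$, then $\phi\le C/N$ and (1) suffices again. Otherwise, use case (ii) with

$$n=\lfloor\min(\log_2P-1,\ N/32)\rfloor\ge4.$$

Let $r$ be the largest integer such that $r\le n/4$ and $nr2^r\le N/16$. Then $r\ge1$ and (5) holds. If $n=\lfloor N/32\rfloor$, the right-hand side of (6) is at least a positive constant. If not, $n$ is of order $D$, and the maximality of $r$ gives $r\ge c\ln(2+\min(P,N/D))$. As $PQ/D\le P$, the right-hand side of (6) is again at least $c\phi$. $\square$

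## 5 Control of the generalization error

Theorem 1 compares the solutions obtained from one sample. We now compare them all with a minimizer $g^*$ of $R$ over $G$. Write $\mathcal E(g)=R(g)-R(g^*)$. The convexity of $G$ gives $\|g-g^*\|^2\le\mathcal E(g)$ for $g\in G$, so $g^*$ is unique up to a null set. Put

$$L=Q+\ln\Big(1+\frac{P^2}N\Big),\qquad\psi=\min\Big\{1,\ \frac{PQ}N,\ \sqrt{\frac LN}\Big\}.$$

**Theorem 2** *Let $N\ge1$, $P\ge1$ and $Q\ge2$.*

*(a) For all classifiers, all $p$ and all $t\ge0$, with probability at least $1-e^{-t}$, every $g\in\hat G$ satisfies*

$$\|g-g^*\|^2\le\mathcal E(g)\le C(\psi+t/N).$$

*(b) There exist classifiers such that every estimator $\hat g$, whether or not it belongs to $G$, satisfies $\mathbb E\,\mathcal E(\hat g)=\mathbb E\|\hat g-g^*\|^2\ge c\,\psi$ for some $p$.*

For $Q=2$, this is the rate of convex aggregation of Tsybakov [13] and Lecué [11]. Their formula, evaluated with the number of parameters of the model or with its $PQ^Q$ vertices, has $PQ^2$ in place of $PQ$, and $Q\ln Q$ in place of $Q$. We follow the plan of [11], which is based on Maurey's sampling argument. The gain comes from the next lemma, in which $s$ classifiers cost $sQ$ although they carry about $sQ^2$ parameters. Let $\mathcal E_N(g)=J(g)-J(g^*)$.

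**Lemma 4** *Fix $s$ of the classifiers. With probability at least $1-2e^{-t}$, every $g\in G$ that uses only these classifiers satisfies $\mathcal E(g)\le2\mathcal E_N(g)+C(sQ+t)/N$.*

We need two standard inequalities.

- Let $Z$ be the supremum of $|(\mathbb E_N-\mathbb E)f|$ over a separable family of functions with $|f|\le b$ and $\mathbb Ef^2\le\sigma^2$. Talagrand's inequality [3] gives $Z\le C(\mathbb EZ+\sigma\sqrt{t/N}+bt/N)$ with probability at least $1-e^{-t}$.
- For a family of functions $u$ with $|u|\le2$, symmetrization and contraction [12] give $\mathbb E\sup_u|(\mathbb E_N-\mathbb E)u^2|\le C\,\mathbb E\sup_u|\frac1N\sum_i\varepsilon_iu(x_i)|$, where the $\varepsilon_i$ are independent uniform signs.

Let $S$ be the space of real functions spanned by the components of the $s$ classifiers and of $g^*$. Let $\varphi=(\varphi_1,\dots,\varphi_k)^T$ be an orthonormal basis of its image in $L_2(p)$, so that $k\le(s+1)Q$. Let $\mathcal H$ be the set of $h\in S^Q$ such that $\sum_j|h_j(x)|\le2$ for all $x$. Put $\xi=y-g^*(x)$ and, for $\rho>0$,

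$$Z_1=\sup\{|(\mathbb E_N-\mathbb E)u^2|:\ u\in S,\ |u|\le2,\ \|u\|^2\le\rho\},$$

$$Z_2=\sup\{|(\mathbb E_N-\mathbb E)\xi^Th|:\ h\in\mathcal H,\ \|h\|^2\le\rho\}.$$

Contraction and the Cauchy-Schwarz inequality give $\mathbb EZ_1\le C\sqrt{\rho k/N}$. For $Z_2$, write $h=A\varphi$, so that the Frobenius norm $\|A\|_F$ equals $\|h\|$. Since $|\xi|^2\le2$,

$$\mathbb EZ_2\le\sqrt\rho\ \mathbb E\|(\mathbb E_N-\mathbb E)\xi\varphi^T\|_F\le\sqrt{2\rho k/N}.$$

In both suprema, the functions are bounded by $4$ and have second moment at most $4\rho$. Take $\rho=C(sQ+t)/N$ with $C$ large enough. Talagrand's inequality then gives $Z_1\le\rho/4$ and $Z_2\le\rho/8$ with probability at least $1-2e^{-t}$.

On this event, scaling down the functions whose squared norm exceeds $\rho$ yields

$$|(\mathbb E_N-\mathbb E)u^2|\le\frac{\rho+\|u\|^2}4,\qquad|(\mathbb E_N-\mathbb E)\xi^Th|\le\frac{\rho+\|h\|^2}8$$

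for all $u\in S$ with $|u|\le2$ and all $h\in\mathcal H$. Apply the first inequality to $u=\zeta^Th$ and average over $\zeta\in\{-1,1\}^Q$. This gives $|(\mathbb E_N-\mathbb E)|h|^2|\le(\rho+\|h\|^2)/4$. For $h=g-g^*\in\mathcal H$, the difference between the losses of $g$ and $g^*$ is $|h|^2-2\xi^Th$. Therefore

$$\mathcal E(g)-\mathcal E_N(g)\le\frac{\rho+\|h\|^2}2\le\frac{\rho+\mathcal E(g)}2.\qquad\square$$

We turn to Theorem 2(a). As $\psi\ge1/N$, a constant factor in front of $e^{-t}$ is harmless. Every $g\in\hat G$ has $\mathcal E_N(g)\le0$ and $\mathcal E(g)\le2$. Lemma 4 with $s=P$ gives the bound $C(PQ+t)/N$. It remains to obtain the term $\sqrt{L/N}$ when $L<N$.

Let $s=\lceil\sqrt{N/L}\rceil$. If $s\ge P$, then $PQ/N\le2\sqrt{L/N}$ and there is nothing more to prove. Otherwise, apply Lemma 4 to the at most $(eP/s)^s$ sets of $s$ classifiers. We have

$$\ln(eP/s)\le1+\tfrac12\ln(P^2/N)+\tfrac12\ln L\le2L.$$

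With probability at least $1-2e^{-t}$, every combiner $\tilde g$ that uses at most $s$ classifiers thus satisfies

$$\mathcal E(\tilde g)\le2\mathcal E_N(\tilde g)+C(sL+t)/N.\tag{8}$$

Given $g=\sum_l\lambda_lM_lf_l\in\hat G$, draw $l_1,\dots,l_s$ independently according to $\lambda$, and put $\tilde g=\frac1s\sum_jM_{l_j}f_{l_j}$. At each point $x$, the vector $\tilde g(x)$ has mean $g(x)$ and total variance at most $1/s$. On average over the draw, $\mathcal E(\tilde g)$ is therefore at least $\mathcal E(g)$, and $\mathcal E_N(\tilde g)$ is at most $1/s$. Averaging (8) gives $\mathcal E(g)\le2/s+C(sL+t)/N$, which proves (a).

For (b), let $B=\lfloor Q/2\rfloor$ and let $x=(b,z)$ be uniform on $\{1,\dots,B\}\times\{-1,1\}^P$. Take $f_l(b,z)=w_{b,z_l}$, where the $w_{b,\pm}$ are distinct canonical vectors, and keep the notations $\bar e$ and $\eta$. For $A\in\mathbb R^{P\times B}$ with $\sum_l\max_b|A_{l,b}|\le1/2$, put

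$$g_A(b,z)=\bar e+\eta\sum_lA_{l,b}z_l.$$

This function belongs to $G$: choose weights $\lambda_l>\max_b|A_{l,b}|$ and set $M_lw_{b,\pm}=\bar e\pm(A_{l,b}/\lambda_l)\eta$. Let $p_A$ be the distribution whose class posterior probabilities are given by $g_A$. Under $p_A$, we have $g^*=g_A$ and $\mathcal E(\hat g)=\|\hat g-g_A\|^2$ for every function $\hat g$. Moreover,

$$\|g_A-g_{A'}\|^2=\frac{\|A-A'\|_F^2}{2B},\qquad\mathrm{KL}(p_A\|p_0)\le\chi^2(p_A\|p_0)=\frac{\|A\|_F^2}B.$$

The Gilbert-Varshamov bound provides, over any alphabet of $q\ge2$ letters, at least $\max(2,q^{cn})$ words of length $n$ at mutual Hamming distances at least $n/4$. Let $\mathcal C\subset\{-1,1\}^B$ be such a code. Let $s=\min(P,\lceil\sqrt{N/L}\rceil)$ and form $s$ disjoint groups of $\lfloor P/s\rfloor$ rows. In each group, choose one row and fill it with an element of $\beta\,\mathcal C$, where $0<\beta\le1/(2s)$. Set all the other rows to zero.

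Such a matrix is a word of length $s$ over $\lfloor P/s\rfloor|\mathcal C|$ letters. A second use of the Gilbert-Varshamov bound gives $m\ge2$ matrices, with

$$\ln m\ge csL_s,\qquad L_s=Q+\ln(P/s).$$

The corresponding functions, together with $g_0$, are at mutual squared distances at least $s\beta^2/8$. Each of these matrices satisfies $\mathrm{KL}(p_A^N\|p_0^N)\le Ns\beta^2$. Take $\beta^2=c_1\min(s^{-2},L_s/N)$, with $c_1\le1/4$ small enough that these divergences are at most $(\ln m)/16$.

By [14, Theorem 2.5], this condition on the divergences implies that, under one of the $m+1$ distributions, any estimator errs by at least half the minimal distance with probability at least $1/5$. Hence

$$\max_A\mathbb E\|\hat g-g_A\|^2\ge c\min(1/s,\ sL_s/N).$$

By the choice of $s$, $1/s\ge\psi/2$. If $s=P$, then $sL_s/N=PQ/N\ge\psi$. If $s<P$, then $\sqrt{N/L}\le s\le2\sqrt N$, so that $L_s\ge cL$ and $sL_s/N\ge c\sqrt{L/N}\ge c\psi$. $\square$

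## 6 Discussion

The uniqueness theorem of [7] has been extended to samples of any rank, and two scales have appeared. The solutions of one training problem differ by $\phi$ in squared norm, whereas their squared distance to the best combiner is governed by $\psi$. For $P=Q$ and $N\ge Q^3$, these are of order $Q\ln Q/N$ and $Q^2/N$, for a model with about $Q^3$ parameters. With many classifiers, the choice of a solution thus matters much less, in the worst case, than the randomness of the sample.

The results also bear on the recognition rate. By Lemma 1, with probability at least $1-e^{-t}$, the error rates of any two solutions differ by at most $2(d+t)/N$, provided ties are broken in the same way. Let $g^\circ$ be the vector of true posterior probabilities. Selecting the largest output of $g$ gives an error rate within $\sqrt2\,\|g-g^\circ\|$ of the Bayes error. Theorem 2 controls this quantity, since $\|g-g^\circ\|^2=\|g^*-g^\circ\|^2+\mathcal E(g)$.

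Both upper bounds, and the lower bound of Theorem 2, hold for all values of the parameters. The lower bound of Theorem 1 leaves two cases open. For $Q\ge3$ and $N<Q\ln Q$, the examples of Sections 2 and 4 match $\phi$ only up to a factor of order $\ln(2+\ln Q)$. For $Q=2$, the construction of Section 4 is unavailable, because it uses a third category to make the residuals orthogonal to the free directions. We do not know whether the worst-case diameter is smaller for dichotomies.
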